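\documentclass[12pt]{article}\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathrm F}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ps}{\pi^*_\varphi}
\newcommand{\ph}{\widehat\pi^*_T}
\allowdisplaybreaks
\title{A Sharp Threshold at Zero Effective Gap for\\ Stochastic-Gradient Sampling in\\ Dual Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how accurately one can sample from $\pi\propto e^{-f}$ on a convex subset of $\R^d$ using $T$ stochastic gradients of variance $\sigma^2d$, when error is measured in the dual space of a mirror map. Suppose the dual drift is $m$-strongly monotone and $M$-Lipschitz, and the diffusion coefficient is $\sqrt\alpha$-Lipschitz. Tong, Chakraborty and Pasupathy showed that the noise adds $O(\gamma^{-1}\sigma\sqrt{d/T})$ to the $W_2$ error of a two-loop Mirror Langevin algorithm, provided the effective gap $\gamma=m-\alpha$ is positive. The gap enters their proof through one coupling of one Markov chain. We show that it limits every algorithm. When $0<\alpha<m<M$, the dimension is large, $T\gg\sqrt d$ and the noise term dominates, no sampler improves the worst-case error of a tuned two-loop scheme by more than a factor $3/2+o(1)$. This factor tends to one as $\gamma/m\to0$. When $\alpha$ exceeds $m$ by any fixed margin, every sampler has worst-case error at least $e^{\Omega(d)}\sigma\sqrt{d/T}$, even in $W_1$, with Gaussian noise and nearly Gaussian targets on $\R^d$. For $0\le\gamma\le2\alpha$, $M>m$, separable mirror maps, weakly coupled drifts and large $d$, the optimal coefficient of the noise term in $W_1$ has order $1/(\gamma+\alpha/\log d)$. In all the lower bounds, the scale of the mirror map is chosen according to $T$.
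\end{abstract}

\section{Introduction}

Let
$$\pi(x)\propto e^{-f(x)}\mathbf 1_{\mathcal X}(x)$$
be a probability density on a convex set $\mathcal X\subseteq\R^d$. Suppose that our information about $f$ consists of $T$ unbiased estimates of its gradient, each with total variance at most $\sigma^2d$. Such estimates arise when a large data set is subsampled, or when the score of an intractable likelihood is simulated. This paper asks how much accuracy the noise must cost.

Mirror Langevin methods handle the constraint by moving to an unconstrained dual space \citep{hsieh,zhang}. The Wasserstein theory of \citet{zhang} and \citet{li} measures error in that space and rests on two competing constants. The drift pulls two copies of the diffusion together at rate $m$. The state-dependent noise pushes them apart at rate at most $\alpha$, the modified self-concordance parameter. The theory applies when the \emph{effective gap} $\gamma=m-\alpha$ is positive.

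Our starting point is the extension of this theory to stochastic gradients by \citet{tong}. Their two-loop stochastic first-order Mirror Langevin Algorithm (sFO-MLA) reduces its step size geometrically between warm-started epochs. With epochs of duration $\Theta(1/\gamma)$, their Theorems 3.5 and 4.1 bound the contribution of the oracle noise to the dual $W_2$ error by a constant multiple of
\begin{equation}\label{eq:rate}
\frac{\delta}{\gamma},\qquad \delta:=\sigma\sqrt{d/T}.
\end{equation}

There are good reasons to suspect that $\gamma$ is an artifact of the proof. The diffusion has spectral gap at least $m$ whatever the value of $\alpha$ \citep{chewi}, and in one dimension it contracts in $W_1$ at rate $m$. \citet{li} use geometric Brownian motion to show that mean-square contraction can fail, but this leaves open other couplings, weaker distances and other algorithms. Both they and \citet{tong} raise the prospect of replacing the gap condition by conditions intrinsic to the mirror geometry.

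Existing oracle lower bounds do not address this question. The location argument of stochastic convex optimization \citep{agarwal} gives the order $\delta/m$. The sampling lower bounds of \citet{chatterji}, \citet{chen} and \citet{ou} concern total variation in Euclidean geometry, where $\alpha=0$. We know of no earlier oracle lower bound that involves the effective gap. We prove that both the condition $\gamma>0$ and the factor $1/\gamma$ are necessary for a guarantee of the form \eqref{eq:rate} with a dimension-free coefficient.

\subsection{Summary of insight and contribution}

The first two items below are the main results. The third describes the neighborhood of the threshold.

\begin{enumerate}
\item (Exponential cost of a negative gap.)
For every fixed $\alpha>m$ and large $d$, we construct a mirror map on $\R^d$ for which every $T$-query sampler has worst-case dual $W_1$ error at least $e^{cd}\delta/m$ (Theorem~\ref{thm:neg}). The oracle noise is isotropic Gaussian, $M=m$, and the Hessian of the potential is within a factor $1\pm1/d$ of a constant matrix. Light tails, ordinary self-concordance and relative conditioning therefore cannot stand in for the gap condition.

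\item (Optimality of two-loop sFO-MLA under a positive gap.)
For $0<\alpha<m<M$, every sampler has worst-case dual $W_2$ error at least
\[
(1-o(1))\max\Big\{\frac{\gamma}{m},\frac{4\alpha}{m+3\alpha}\Big\}\frac{\delta}{\gamma}
\qquad(d\to\infty),
\]
already for a regularized log barrier on the orthant (Theorem~\ref{thm:pos}). The maximum is at least $2/3$ and tends to $1$ as $\gamma/m\to0$. A tuned two-loop schedule has noise term $(1+\varepsilon)\delta/\gamma$ (Theorem~\ref{thm:tuned}).

\item (The role of dimension near the threshold.)
For $\gamma\ge0$, separable mirror maps and weakly coupled drifts, the gap in \eqref{eq:rate} can be replaced by $\gamma+\alpha/\log d$ if error is measured in $W_1$ (Theorem~\ref{thm:weak}). When $m\le3\alpha$, $M>m$ and $d$ is large, no sampler improves this order (Theorem~\ref{thm:pos}).
\end{enumerate}

Several of our tools have precedents. Tensor powers convert mean-square control into Lipschitz control in the theory of concentration \citep{gozlan}. Our finite-difference argument is a form of moment matching \citep{lepski}. The amplifying chain behind the first item is inspired by non-normal Toeplitz matrices \citep{trefethen}. Theorem~\ref{thm:tuned} only sharpens a constant of \citet{tong}, by combining the mean-square analysis of \citet{li} with the classical step size of \citet{chung}.

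\section{Preliminaries}

A mirror map $\varphi$ is a Legendre function that is $C^2$, with positive definite Hessian, on $\operatorname{int}\mathcal X$, and whose gradient maps $\operatorname{int}\mathcal X$ onto $\R^d$. Write
\[
x(y)=\nabla\varphi^*(y),\qquad g(y)=\nabla f(x(y)),\qquad A(y)=[\nabla^2\varphi(x(y))]^{1/2}.
\]
The dual target $\ps=(\nabla\varphi)_\#\pi$ is invariant for the Mirror Langevin diffusion
\begin{equation}\label{eq:mld}
dY_s=-g(Y_s)\,ds+\sqrt2A(Y_s)\,dW_s,
\end{equation}
whose coefficients will always be Lipschitz here \citep{zhang,li}.

An oracle answers a query $x$ with $G(x,\zeta)$, using a fresh independent seed $\zeta$, where
\[
\E G(x,\zeta)=\nabla f(x),\qquad \E\|G(x,\zeta)-\nabla f(x)\|^2\le\sigma^2d.
\]
The sFO-MLA recursion, started at $\widehat Y_0=0$, is
\[
\widehat Y_{t+1}=\widehat Y_t-\eta\,G(x(\widehat Y_t),\zeta_{t+1})+\sqrt{2\eta}\,A(\widehat Y_t)N_{t+1},\qquad N_{t+1}\sim N(0,I_d).
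\]
Its two-loop version takes $\ell_k=\lceil c_0/\eta_k\rceil$ steps of size $\eta_k=\eta_0\beta^k$ in epoch $k=0,1,\dots$.

The lower bounds apply to arbitrary \emph{$T$-query samplers}. Such a sampler knows $\varphi$ and all the constants, makes at most $T$ adaptive queries, and returns a point of $\operatorname{int}\mathcal X$. It may randomize and compute without limit. We write $\ph$ for the law of the dual image of its output.

\section{Nonnegative Gap: Finite Time Guarantees and Their Limits}

The following three conditions are those of \citet{tong}. We omit their fourth condition, $\gamma>0$.

\begin{assumption}[Monotone drift]\label{a1}
$\langle g(y)-g(y'),y-y'\rangle\ge m\|y-y'\|^2$ for all $y,y'$, with $m>0$.
\end{assumption}
\begin{assumption}[Lipschitz drift]\label{a2}
$\|g(y)-g(y')\|\le M\|y-y'\|$ for all $y,y'$.
\end{assumption}
\begin{assumption}[Modified self-concordance]\label{a3}
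$\|A(y)-A(y')\|_\F^2\le\alpha\|y-y'\|^2$ for all $y,y'$.
\end{assumption}

An \emph{instance} is a mirror map, a target and an oracle satisfying these conditions. Its scale is $S_0:=\|g(0)\|^2+\|A(0)\|_\F^2$, which controls the initialization and discretization errors.

\begin{remark}[Scaling]\label{rem:scale}
Replace $(\varphi,f)$ by $(\varphi(s\,\cdot)/\kappa,\,f(s\,\cdot))$, where $s,\kappa>0$. This multiplies $(m,M,\alpha)$ by $\kappa$, gradients and $\sigma$ by $s$, and dual distances by $s/\kappa$. In proofs we may therefore normalize $\delta$ and one of $m,\alpha$.
\end{remark}

We first record the benchmark for the lower bounds.

\begin{theorem}[Tuned Two-Loop sFO-MLA]\label{thm:tuned}
Let $\gamma>0$ and $\varepsilon>0$. There are $\eta_0,\beta,c_0$ and $C$, depending only on $(m,M,\alpha,\varepsilon)$, such that two-loop sFO-MLA satisfies, for every instance and every $T\ge1$,
\[
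W_2^2(\ph,\ps)\le(1+\varepsilon)\,\frac{\sigma^2d+CS_0}{\gamma^2T}.
\]
\end{theorem}

In the weaker distance $W_1$, the factor $1/\gamma$ can be improved for instances that are close to products. Put $\gamma_d:=\gamma+\alpha/\log d$.

\begin{assumption}[Weak coupling]\label{a4}
The mirror map is separable, $\varphi(x)=\sum_i\varphi_i(x_i)$, and $g(y)=(g_i(y_i))_{i\le d}+\widetilde g(y)$. Each $g_i$ has difference quotients in $[m,M]$, and $\Lip(\widetilde g)\le\gamma_d/100$.
\end{assumption}

\begin{theorem}[Two-Loop sFO-MLA Under Weak Coupling]\label{thm:weak}
Let $\gamma\ge0$ and $d\ge8$, and take $\beta=1/2$ and $c_0=4/\gamma_d$. There are $\eta_0$ and $C'$, depending only on $(m,M,\alpha,d)$, and a universal constant $C$, such that for every instance satisfying Assumption~\ref{a4} and every $T\ge1$,
\[
W_1(\ph,\ps)\le C\,\frac{\delta}{\gamma_d}+C'\sqrt{S_0/T}.
\]
\end{theorem}

The main result of this section shows that both noise terms are essentially optimal.

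\begin{theorem}[Lower Bounds for a Nonnegative Gap]\label{thm:pos}
Let $0<\alpha\le m<M$, $T\ge1$ and $\sigma>0$. On the orthant, take
\begin{equation}\label{eq:barrier}
\varphi(x)=\frac1\alpha\sum_{i=1}^d\Big(-\log x_i+\frac\lambda2x_i^2\Big),\qquad\lambda=\frac{\sigma^2\sqrt d}{T}.
\end{equation}
\begin{enumerate}
\item Let $\gamma>0$, $\varepsilon>0$ and $d\ge d_0(m,M,\alpha,\varepsilon)$. For every $T$-query sampler there is an instance with this mirror map on which
\[
W_2(\ph,\ps)\ge(1-\varepsilon)K_*\delta,\qquad
K_*:=\max\Big\{\frac1m,\frac{4\alpha}{(m+3\alpha)\gamma}\Big\}\ge\frac2{3\gamma}.
\]
\item Let $m\le3\alpha$ and $d\ge d_1$, where $d_1$ depends only on $(M-m)/\alpha$. For every $T$-query sampler there is an instance with this mirror map, satisfying Assumption~\ref{a4}, on which
\[
W_1(\ph,\ps)\ge c\,\delta/\gamma_d,
\]
where $c>0$ is universal.
\end{enumerate}
In both parts the oracle noise is Gaussian of rank one, and $S_0\le C\sigma^2d^{3/2}/T$ with $C$ independent of $(d,T,\sigma)$.
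\end{theorem}

Three comments help to interpret Theorem~\ref{thm:pos}. First, $S_0$ is negligible compared with $\sigma^2d$ once $T\gg\sqrt d$. Part 1 then matches the whole bound of Theorem~\ref{thm:tuned}, up to the factor $1/(\gamma K_*)\le3/2$ and an arbitrarily small loss. Part 2 likewise matches Theorem~\ref{thm:weak} for large $T$. At $\gamma=0$ it shows that a factor $\log d$ is unavoidable.

Second, the barrier \eqref{eq:barrier} is a standard one. Up to scaling and reflection, \citet{tong} use it for the interaction parameters of the Poisson graphical model.

Third, the customary hard family $f=m\varphi-\langle\theta,\cdot\rangle$ cannot give the result. For that family, synchronous coupling shows that changing $\theta$ by $\delta$ moves the dual target by at most $\delta/\sqrt{m\gamma}$. We instead perturb the drift across about $\alpha/\gamma$ logarithmic scales near the boundary, and the effects of these scales add up. Each scale is occupied by a small and predictable fraction of the $d$ coordinates. The perturbation thus has a small gradient at typical points, and we cut it off elsewhere so that no query is more informative than a typical one.

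\section{Negative Gap: Exponential Lower Bounds}

When $\gamma\le0$ the dual target can have infinite variance, so a failure in $W_2$ would be unsurprising. The next theorem uses $W_1$ and targets with Gaussian tails.

\begin{theorem}[Lower Bound for a Negative Gap]\label{thm:neg}
Let $\alpha>m>0$. There are $c>0$ and $d_2$, depending only on $\alpha/m$, such that the following holds for all $d\ge d_2$, $T\ge1$ and $\sigma>0$. There is a smooth mirror map $\varphi$ on $\mathcal X=\R^d$ satisfying Assumption~\ref{a3}, and a finite family of potentials $f=m\varphi-\langle\theta,\cdot\rangle$, such that every $T$-query sampler with oracle $\nabla f(x)+N(0,\sigma^2I_d)$ has
\[
W_1(\ph,\ps)\ge e^{cd}\,\delta/m
\]
for some member of the family. These instances have $M=m$ and $S_0\le C(m,\alpha,d)\,\sigma^2/T$. Moreover, for a constant matrix $P\succ0$ and all $x,u$,
\begin{equation}\label{eq:flat}
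(1-\tfrac1d)P\preceq\nabla^2f(x)\preceq(1+\tfrac1d)P,\qquad
|\nabla^3f(x)[u,u,u]|\le\tfrac1d\big(\nabla^2f(x)[u,u]\big)^{3/2}.
\end{equation}
\end{theorem}

The noise cost of accuracy $\varepsilon$ thus changes from $O(\sigma^2d/(\gamma\varepsilon)^2)$ queries when $\alpha<m$ to at least $e^{\Omega(d)}\sigma^2/(m\varepsilon)^2$ when $\alpha>m$. The noise is solely responsible, since one exact gradient reveals $\theta$. Appending an independent barrier coordinate gives the same lower bound on a half-space.

The idea of the construction is to arrange the coordinates in a chain of large blocks, and to let the radius of each block modulate the diffusion coefficient of the next. A unit change in one radius changes the next diffusion coefficient by $\sqrt\alpha$ in Frobenius norm. This changes the next stationary radius by almost $\sqrt{\alpha/m}$, so the chain amplifies exactly when $\alpha>m$. Because $A^{-2}$ must be a Hessian, each forward influence comes with a backward one. Placing the blocks at widely separated scales makes the backward influences negligible. Finally, the unknown parameter enters the chain through a rapidly oscillating function, which prevents a sampler from cancelling its estimation error on average.

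\begin{remark}[Scope]
Theorems~\ref{thm:pos} and~\ref{thm:neg} concern dual distances and guarantees that, like \eqref{eq:rate}, are uniform in the scale of the mirror map. The matrix $P$ in \eqref{eq:flat} is extremely ill-conditioned. The theorems do not exclude faster rates on a fixed instance as $T\to\infty$, and such rates are known in Euclidean geometry \citep{chen,paulin}. We do not know the exact constant between $K_*$ and $1/\gamma$. Nor do we know whether, without weak coupling, the order $1/\gamma$ is already forced in dimension polynomial in $m/\gamma$.
\end{remark}

\section{Supplementary material}
Complete proofs of the four theorems follow the references.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\section*{SUPPLEMENTARY MATERIAL}
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:tuned}}

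Let $\mathcal L$ be the generator of \eqref{eq:mld}. We use the standard fact that $\mathcal L\mathcal V\le-c\mathcal V+C$, for a nonnegative $C^2$ function $\mathcal V$, implies $\int\mathcal V\,d\ps\le C/c$ \citep{meyn}. The assumptions give $\mathcal L\|y\|^2\le-\gamma\|y\|^2+CS_0$, so $\int\|y\|^2d\ps\le CS_0$.

Let $Y$ be a stationary solution of \eqref{eq:mld}, and drive sFO-MLA with the increments of the same Brownian motion. Let $s_t$ be the sum of the first $t$ step sizes, $\mathcal F_t$ the history up to that time, and $\Delta_t=\widehat Y_t-Y_{s_t}$. For a step of size $\eta\le1$ with oracle error $\xi_t$,
\begin{equation}\label{eq:step}
\Delta_{t+1}=\Delta_t-\eta[g(\widehat Y_t)-g(Y_{s_t})]+\sqrt{2\eta}\,[A(\widehat Y_t)-A(Y_{s_t})]N_{t+1}-\eta\xi_t+U_t+U_t',
\end{equation}
where
\[
U_t=\int_{s_t}^{s_{t+1}}[g(Y_s)-g(Y_{s_t})]\,ds,\qquad
U_t'=-\sqrt2\int_{s_t}^{s_{t+1}}[A(Y_s)-A(Y_{s_t})]\,dW_s.
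\]
Linear growth of the coefficients gives $\E[\|Y_s-Y_{s_t}\|^2\mid\mathcal F_t]\le C\eta(S_0+\|Y_{s_t}\|^2)$ during the step. Hence
\begin{equation}\label{eq:local}
\E[U_t'\mid\mathcal F_t]=0,\qquad
\E\big[\eta^{-1}\|U_t\|^2+\|U_t'\|^2\mid\mathcal F_t\big]\le C\eta^2(S_0+\|Y_{s_t}\|^2).
\end{equation}
The error $\xi_t$ is centered given $\mathcal F_t$ and the Brownian path, so it is orthogonal to the other terms of \eqref{eq:step}. Put $e_t=\E\|\Delta_t\|^2$. Apply Young's inequality with weight $\varsigma\eta$ to $U_t$, and with weight $\varsigma$ to the sum of the two Brownian terms. This gives
\[
e_{t+1}\le(1+\varsigma\eta)\big(1-2m\eta+M^2\eta^2+2(1+\varsigma)\alpha\eta\big)e_t+(\sigma^2d+C_\varsigma S_0)\eta^2.
\]
Fix $\beta<1$ with $\beta^{-5}\le1+\varepsilon$. For small $\varsigma$ and $\eta_0$, the coefficient of $e_t$ is at most $(1-\beta\gamma\eta)^2$. Define
\[
n_k=\frac1{\beta\gamma\eta_k},\qquad c_0=\frac{1-\beta}{\beta^2\gamma},\qquad S=\frac{\sigma^2d+CS_0}{\beta^2\gamma^2},
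\]
and decrease $\eta_0$ so that $n_0\ge(1-\beta)^{-2}$. Then $n_{k+1}-n_k\le\ell_k\le(n_{k+1}-n_k)/\beta$, and in epoch $k$,
\[
e_{t+1}\le(1-1/n_k)^2e_t+S/n_k^2.
\]
The fixed point of this recursion is $S/(2n_k-1)\le S/((1+\beta)n_k)$. Its contraction factor over the epoch is at most $e^{-2(1-\beta)/\beta}\le\beta^2$. Suppose $e_t\le S/(\beta n_k)$ at the start of the epoch. This bound then holds throughout the epoch, and at its end
\[
e_t\le\beta^2\frac S{\beta n_k}+(1-\beta^2)\frac S{(1+\beta)n_k}=\frac S{\beta n_{k+1}}.
\]
Enlarging $C$ starts the induction. If step $T$ lies in epoch $k$, then $T\le n_{k+1}/\beta=n_k/\beta^2$. Thus $e_T\le S/(\beta^3T)$, as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:weak}}

Let $q=2-1/\log d\in[3/2,2)$. Then
\[
\|v\|\le\|v\|_q\le2\|v\|\quad(v\in\R^d),\qquad m-(q-1)\alpha=\gamma_d.
\]
For a random vector write $[\Delta]=(\E\|\Delta\|_q^q)^{1/q}$. Constants $C'$ may depend on $(m,M,\alpha,d)$.

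We first show that $[Y_0]\le C'\sqrt{S_0}$. By Remark~\ref{rem:scale} assume $S_0=1$, and absorb $\widetilde g(0)$ into the $g_i$. Let $\mathcal V(y)=\sum_i(1+y_i^2)^{q/2}$. The separable terms contribute at most $\sum_i\{-q\gamma_d|y_i|^q+C'(1+|y_i|^{q-1})\}$ to $\mathcal L\mathcal V$. By H\"older's inequality, $\widetilde g$ contributes at most $q\gamma_d\|y\|_q^q/50$. Hence $\mathcal L\mathcal V\le-\gamma_d\mathcal V+C'$, which gives the moment bound.

Now write \eqref{eq:step} as
\[
\Delta_{t+1}=D_t\Delta_t-\eta\xi_t+(U_t+U_t')-\eta\{\widetilde g(\widehat Y_t)-\widetilde g(Y_{s_t})\}.
\]
Here $D_t$ is diagonal with entries $D_{t,i}=1-\eta m_{t,i}+\sqrt{2\eta}\,b_{t,i}N_{t+1,i}$, where the difference quotients $m_{t,i}\in[m,M]$ and $|b_{t,i}|\le\sqrt\alpha$ are $\mathcal F_t$-measurable. For all real $x$ we have $|1+x|^q\le1+qx+q(q-1)x^2/2+C|x|^3$. So for small $\eta_0$,
\[
\E(|D_{t,i}|^q\mid\mathcal F_t)\le e^{-q\gamma_d\eta/2},\qquad \E(D_{t,i}^2\mid\mathcal F_t)\le1+M^2\eta^2.
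\]
We also take $\eta_0$ small enough that $4/\gamma_d\le\eta_k\ell_k\le5/\gamma_d$ and $(1+M^2\eta_k^2)^{\ell_k}\le2$.

Let $a_k$ be the value of $[\Delta_t]$ at the start of epoch $k$, and $\bar a_k$ its maximum over the epoch. Keeping the matrices $D_t$ fixed, split $\Delta_t$ by linearity into four parts, generated by its starting value and by the three forcing terms.
\begin{enumerate}
\item The starting value contributes at most $a_k$ to $[\Delta_t]$ throughout the epoch, and at most $e^{-2}a_k$ at its end.
\item The oracle part has second moment at most $2\ell_k\eta_k^2\sigma^2d$. It contributes at most $7\sigma\sqrt{d\eta_k/\gamma_d}$.
\item Condition on the start of the epoch, when the diffusion is at $y$. By \eqref{eq:local} and Young's inequality, the second moment $b_t$ of the discretization part satisfies $b_{t+1}\le(1+C'\eta_k)b_t+C'\eta_k^2(S_0+\|y\|^2)$. Thus $b_t\le C'\eta_k(S_0+\|y\|^2)$. By conditional Jensen and the moment bound, this part contributes at most $C'\sqrt{S_0\eta_k}$.
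\item The interaction contributes at most $2\eta_k\ell_k\Lip(\widetilde g)\,\bar a_k\le\bar a_k/10$.
\end{enumerate}
Let $E_k=2^{-k/2}E_0$ be the sum of the bounds in items 2 and 3. Then
\[
\bar a_k\le\tfrac{10}9(a_k+E_k),\qquad a_{k+1}\le e^{-2}a_k+E_k+\bar a_k/10\le a_k/4+2E_k.
\]
It follows that $\bar a_k\le C2^{-k/2}(a_0+E_0)$. If step $T$ lies in epoch $k$, then $\eta_k\le10/(\gamma_dT)$. Since $W_1(\ph,\ps)\le\bar a_k$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:pos}}

By Remark~\ref{rem:scale} we may take $\alpha=\lambda=1$, so that $\delta=d^{1/4}$. Let $\varphi_0(x)=-\log x+x^2/2$. In one coordinate, $x(y)=(y+\sqrt{y^2+4})/2$ is $1$-Lipschitz and $|dA/dy|=(1+x^2)^{-3/2}\le1$. So Assumption~\ref{a3} holds in every dimension, and $\|A(0)\|_\F^2=2d$.

For $\mu>0$ let $\nu\propto e^{-\mu\varphi_0}$ be a probability measure on $(0,\infty)$. Let $v\in C_c^\infty(0,\infty)$ be nonnegative with $\int v^2d\nu\le1$. Define $\nu$-centered functions $h,\psi$ and a number $K$ by
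\[
h'=v,\qquad \psi'=\varphi_0''v,\qquad K=\int h\psi\,d\nu.
\]
As a function of the dual variable, $\psi$ has derivative $v(x(y))$. If $F$ is the distribution function of $\nu$, Hoeffding's covariance identity gives
\begin{equation}\label{eq:hoeff}
K=\iint F(x\wedge x')\,\{1-F(x\vee x')\}\,v(x)\,\varphi_0''(x')\,v(x')\,dx\,dx'\ge0.
\end{equation}
The next lemma turns $K$ into a lower bound. Let $\omega_p=(\E|N|^p)^{1/p}$ for a standard normal $N$.

\begin{lemma}[From covariance to sampling error]\label{lem:tensor}
Let $\varepsilon\in(0,1)$, $p\in\{1,2\}$ and $d\ge d(\varepsilon)$. Suppose that $h$, $\psi\circ x$ and their first three derivatives are bounded by $B=d^{1/40}$. For every sampler there is a potential with
\[
\Lip(g-\mu\,\mathrm{id})\le d^{-1/9},\qquad\|g(0)\|\le C_\varepsilon\delta,
\]
and an oracle with rank-one Gaussian noise, such that
\[
W_p(\ph,\ps)\ge\{(1+\varepsilon)^{-5}\omega_pK-\varepsilon\}\,\delta.
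\]
\end{lemma}

\begin{proof}
Assume $K>0$. Choose $r=r(\varepsilon)$ so that every randomized estimator of $t$ from one observation $N(t,\delta^2)$ satisfies
\begin{equation}\label{eq:normal}
\sup_{|t|\le r\delta}(\E_t|\widehat t-t|^p)^{1/p}>\omega_p\delta/(1+\varepsilon).
\end{equation}
This is possible by the classical fact that the Bayes risk for the uniform prior on $[-r\delta,r\delta]$ tends to $(\omega_p\delta)^p$ as $r\to\infty$.

\emph{A Lipschitz cutoff.} Put $\rho=\varepsilon^2/(8B)$. Take a smooth function $s$ with $s(a)=a$ for $|a|\le\rho$, and with $|s|\le2\rho$, $|s'|\le1$ and $|s''|\le C/\rho$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ below $1+\varepsilon$ and to $0$ above $1+2\varepsilon$, with $|\chi'|\le2/\varepsilon$. A bar will denote an average over the $d$ coordinates. For $u\in\{h,\psi\circ x\}$ define
\[
U_u(z)=\sqrt d\;s(\overline u)\,\chi\big(\overline{u'^2}\big),\qquad\text{so that}\qquad
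\partial_iU_u=\frac{u'(z_i)}{\sqrt d}\big\{s'\chi+2s\chi'u''(z_i)\big\}.
\]
The braces are at most $1+\varepsilon$ in absolute value, and vanish when $\overline{u'^2}>1+2\varepsilon$. Hence $\|\nabla U_u\|\le(1+\varepsilon)^2$ everywhere. The two averages have gradients of norm at most $2B^2/\sqrt d$ and Hessians of operator norm at most $4B^2/d$. The first two derivatives of $(a,b)\mapsto s(a)\chi(b)$ are at most $C_\varepsilon B$. The chain rule therefore gives $\|\nabla^2U_u\|\le C_\varepsilon B^5/\sqrt d$.

With $\kappa=(1+\varepsilon)^{-2}$, set $H(x)=\kappa U_h(x)$ and $\Psi(y)=\kappa U_{\psi\circ x}(y)$. Then $H$ is $1$-Lipschitz in the primal variable and $\Psi$ is $1$-Lipschitz in the dual variable.

\emph{The family and the oracle.} For $|t|\le r\delta$ let $f_t=\mu\varphi-tH$, with target $\pi_t$. Its dual drift is $\mu y-t\nabla H(x(y))$. The second term is bounded by $r\delta$ and has Lipschitz constant at most $C_\varepsilon\delta B^5/\sqrt d=C_\varepsilon d^{-1/8}\le d^{-1/9}$.

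Write $\nabla H(x)=b(x)e(x)$ with $0\le b\le1$ and $\|e\|=1$. Let the oracle return $\nabla f_t(x)+\sigma\sqrt d\,\zeta e(x)$, with $\zeta\sim N(0,1)$. An answer amounts to one observation $N(b(x)t,\sigma^2d)$. It can be simulated from an observation $N(t,\sigma^2d)$ by multiplying by $b(x)$ and adding independent Gaussian noise. By sufficiency of the mean of $T$ such observations, the sampler's output is a randomized function of a single observation $N(t,\delta^2)$.

\emph{An accurate sample reveals $t$.} Let
\[
\mathcal T=\{|\overline h|\le\rho,\ |\overline\psi|\le\rho,\ \overline{v^2}\le1+\varepsilon\}.
\]
Hoeffding's inequality gives $\nu^{\otimes d}(\mathcal T^c)\le5\exp(-c_\varepsilon d/B^4)=5\exp(-c_\varepsilon d^{9/10})$. Compare
\[
\pi_t\propto e^{tH}\nu^{\otimes d}\qquad\text{with}\qquad \widetilde\pi_t\propto e^{t\kappa\sqrt d\,\overline h}\,\nu^{\otimes d}.
\]
Both exponents are bounded by $r\delta B\sqrt d=rd^{31/40}$. So both measures give $\mathcal T^c$ mass at most $e^{-\sqrt d}$. They have the same conditional law on $\mathcal T$, where $\Psi=\kappa\sqrt d\,\overline\psi$.

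Under $\widetilde\pi_t$ the coordinates are independent, with law proportional to $e^{\vartheta h}\nu$ for $\vartheta=\kappa t/\sqrt d$. The mean of $\psi$ under this law is within $4B^3\vartheta^2$ of $\vartheta K$, because its second derivative in $\vartheta$ is a third central moment bounded by $8B^3$. Thus $\kappa\sqrt d\,\overline\psi$ has standard deviation at most $B$ and mean within $4r^2B^3$ of $\kappa^2Kt$. Since $|\Psi|$ and $|Kt|$ are polynomially bounded in $d$, the set $\mathcal T^c$ is negligible, and
\[
\big(\E_{\pi_t}|\Psi(\nabla\varphi(X))-\kappa^2Kt|^2\big)^{1/2}\le C_\varepsilon B^3\le\varepsilon\delta.
\]
If $\widehat Y$ is the sampler's dual output, the Lipschitz property of $\Psi$ now gives
\[
(\E_t|\Psi(\widehat Y)-\kappa^2Kt|^p)^{1/p}\le W_p(\ph,\ps)+\varepsilon\delta.
\]
Apply \eqref{eq:normal} to $\widehat t=\Psi(\widehat Y)/(\kappa^2K)$.
\end{proof}

It remains to choose $v$, which we do in two ways.

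First, let $v$ increase to the constant $1$. By \eqref{eq:hoeff} and monotone convergence, $K$ tends to $\Cov_\nu(x,\varphi_0'(x))$. This equals $1/\mu$ by integration by parts.

Second, let $\mu\in[1,4]$ and $a=(\mu+1)/2$, so that $\nu(dx)=kx^{2a-1}e^{-\mu x^2/2}dx$ with $k$ bounded above and below. For large $L$ put
\[
v(x)=(kL)^{-1/2}x^{-a}\chi_L(-\log x).
\]
Here $\chi_L$ is smooth with values in $[0,1]$, is supported in $[L,2L]$, equals $1$ on $[L+1,2L-1]$, and has derivatives bounded independently of $L$. Then $\int v^2d\nu\le1$. The functions $h$, $\psi\circ x$ and their first three derivatives are at most $Ce^{2L(a+2)}\le Ce^{9L}$.

On the support of $v$ we have $F(x)=(1+o(1))kx^{2a}/(2a)$ as $L\to\infty$, uniformly in $\mu$. Use $\varphi_0''(x)\ge x^{-2}$ and substitute $x=e^{-u}$, $x'=e^{-u'}$ in \eqref{eq:hoeff}. This gives
\begin{align}
K&\ge\frac{1-o(1)}{2aL}\iint_{[L+1,2L-1]^2}e^{-a|u-u'|+u'-u}\,du\,du'\nonumber\\
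&=\frac{1-o(1)}{2a}\int_0^{L-2}\Big(1-\frac w{L-2}\Big)\big(e^{-(a-1)w}+e^{-(a+1)w}\big)\,dw.\label{eq:K}
\end{align}
For fixed $\mu>1$ the last expression tends to $1/(a^2-1)=4/\{(\mu-1)(\mu+3)\}$.

\emph{Part 1.} Use the first choice if $m\ge3$ and the second if $1<m<3$. Fixing $\mu\in(m,M)$ close to $m$ and then fixing $v$, we make $K$ at least any prescribed number below $K_*$. For large $d$, Lemma~\ref{lem:tensor} applies with $p=2$ and an arbitrarily small tolerance, and its potentials satisfy Assumptions~\ref{a1} and~\ref{a2}. Finally, $\gamma K_*=\max\{1-1/m,\,4/(m+3)\}$ is smallest at $m=3$, where it equals $2/3$.

\emph{Part 2.} Use the second choice with $\mu=m+d^{-1/9}$ and $L=(\log d)/400$. For $d\ge d_1$ we have
\[
Ce^{9L}\le d^{1/40},\qquad 2d^{-1/9}\le M-m,\qquad d^{-1/9}\le\gamma_d/100.
\]
So Lemma~\ref{lem:tensor} applies, and its potentials satisfy Assumptions~\ref{a1}, \ref{a2} and~\ref{a4}. Also $a-1\le\gamma_d$ and $1/(1000\gamma_d)\le(L-2)/2$. Restricting \eqref{eq:K} to $w\le1/(1000\gamma_d)$ gives $K\ge c/\gamma_d$. Since $\gamma_d\le3$, the lemma with $p=1$ and a small universal $\varepsilon$ proves the claim.

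In both parts $S_0\le2d+C_\varepsilon\sqrt d$. Undoing the scaling gives $S_0\le C\lambda d$. \qed

\subsection{Proof of Theorem~\ref{thm:neg}}

By Remark~\ref{rem:scale} take $m=1$, and fix $1<\alpha''<\alpha'<\alpha$. Constants in this proof depend only on $\alpha$.

\paragraph{Step 1: one link of the chain.}
We claim that for some $n$ there are $b,Q\in C_c^\infty(\R^n)$ with
\begin{equation}\label{eq:link}
\|\nabla b\|\le1,\qquad\|\nabla^2Q\|_\F\le2\sqrt{\alpha'},\qquad
\Gamma:=\E\langle\nabla b,\nabla Q\rangle-\Cov(b,Q)>1,
\end{equation}
where the expectations are under $N\sim N(0,I_n)$.

Choose $n$ with $\alpha''(1-1/n)>1$. Consider first $b(z)=\|z\|$ and $Q(z)=\sqrt{\alpha''/n}\,\|z\|^2$, for which $\|\nabla^2Q\|_\F=2\sqrt{\alpha''}$. We have $\E\|N\|^3=(n+1)\E\|N\|$ and $\operatorname{Var}\|N\|\le1$. Hence
\[
\Gamma=\sqrt{\alpha''/n}\;\E\|N\|\ge\sqrt{\alpha''(1-1/n)}>1.
\]
Now replace $b$ by a mollification of $\min\{\|z\|,(2R-\|z\|)_+\}$ at scale $1/R$. Multiply $Q$ by $\chi(\log\|z\|/\log R)$, where $\chi$ decreases smoothly from $1$ to $0$ on $[1,2]$. The new Hessian has Frobenius norm at most $2\sqrt{\alpha''}+O(1/\log R)$, and $\Gamma$ converges as $R\to\infty$ by dominated convergence. A large $R$ gives \eqref{eq:link}.

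\paragraph{Step 2: the mirror map.}
Split $z\in\R^d$ into blocks $z_0,\dots,z_L$, where $z_1,\dots,z_L\in\R^n$ and $z_0$ has dimension between $1$ and $n$. Let $e$ be a unit vector in block $0$. Set $b_0(z_0)=\sin\langle e,z\rangle$ and $b_k=b$ for $k\ge1$. With a small constant $c_1$ fixed in Step 4, define
\[
r=\frac{c_1}L,\qquad\tau=r^{L+2},\qquad\lambda_0=\frac{\sigma}{\pi L^{3/2}\sqrt T},\qquad\lambda_k=\lambda_0\tau^{-k}.
\]
Let $\Lambda$ multiply block $k$ by $\lambda_k$. Put
\[
P_k(z)=b_{k-1}(z_{k-1})Q(z_k),\qquad V(z)=\tfrac12\|z\|^2-\tau\sum_{k=1}^LP_k(z),\qquad\varphi^*(y)=V(\Lambda^{-1}y).
\]
The matrix $E=\sum_k\nabla^2P_k$ is block tridiagonal with $\|E\|\le C$. Thus $\nabla^2V=I+O(\tau)$ and $\nabla^3V=O(L\tau)$. For large $L$ the conjugate $\varphi$ is therefore a smooth mirror map on $\R^d$. It satisfies \eqref{eq:flat} with $P=\Lambda^2$, because self-concordance constants are preserved by invertible linear maps and by conjugation \citep{nn}.

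The potentials are $f_t=\varphi-t\lambda_0\langle e,\cdot\rangle$. Their dual drifts are $y-t\lambda_0e$, so $m=M=1$.

\paragraph{Step 3: Assumption~\ref{a3}.}
Call a matrix \emph{negligible} if its Frobenius norm is at most $C^L\tau$, uniformly in the point and direction considered. Note that $C^L\tau\to0$ for every fixed $C$. We use the following fact. If $S,S'\succ0$, then
\begin{equation}\label{eq:sylv}
SZ+ZS'=SF_1+F_2S'\quad\Longrightarrow\quad\|Z\|_\F\le\|F_1\|_\F+\|F_2\|_\F.
\end{equation}
Indeed, in eigenbases of $S$ and $S'$, each entry of $Z$ is a convex combination of the corresponding entries of $F_1$ and $F_2$.

Let $\Sigma=(I-\tau E)^{-1}$, evaluated at $z=\Lambda^{-1}y$, so that $A^2=\Lambda\Sigma\Lambda$. The matrix $D=\Sigma-I$ is negligible. By tridiagonality and the Neumann series, block $(k,l)$ of $\Sigma$ has norm at most $2(C\tau)^{|k-l|}$. Hence $J=\Lambda\Sigma\Lambda^{-1}$ has norm at most $C^L$.

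The matrix $Z=I-A^{-1}\Lambda$ satisfies $AZ+Z\Lambda=(A^{-1}\Lambda D)\Lambda$, and $\|A^{-1}\Lambda\|^2=\|\Sigma^{-1}\|\le2$. By \eqref{eq:sylv}, $Z$ is negligible.

Let a dot denote differentiation in $y$ along a unit vector $u$, so that $\dot z_k=u_k/\lambda_k$. Let $X$ be block diagonal, with $X_0=0$ and
\[
X_k=\tfrac12\langle\nabla b_{k-1}(z_{k-1}),u_{k-1}\rangle\,\nabla^2Q(z_k).
\]
By \eqref{eq:link}, $\|X\|_\F^2\le\alpha'$. The derivative of $\tau\nabla^2P_k$ is supported on blocks $k-1$ and $k$, and has norm $O(\tau/\lambda_{k-1})$. Since $\tau/\lambda_{k-1}=1/\lambda_k$, its $(k,k)$ block is $(2X_k+O(\tau))/\lambda_k$. Collecting the blocks above the diagonal and half of each diagonal remainder, we obtain
\[
\tau\dot E=2\Lambda^{-1}X+\Lambda^{-1}F+F^\top\Lambda^{-1}
\]
with $F$ negligible. Differentiate $A^2=\Lambda\Sigma\Lambda$ and use that $X$ commutes with $\Lambda$:
\begin{align*}
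A\dot A+\dot AA&=\Lambda\Sigma(\tau\dot E)\Sigma\Lambda\\
&=\Lambda\big(X+2DXJ^\top+\Sigma F^\top J^\top\big)+\big(X+2XD+JF\Sigma\big)\Lambda.
\end{align*}
Substitute $\Lambda=A(I-Z)$ in the first term and $\Lambda=(I-Z)^\top A$ in the second. The right side becomes $A(X+F_1)+(X+F_2)A$ with $F_1,F_2$ negligible. By \eqref{eq:sylv}, $\dot A-X$ is negligible. Thus $\|\dot A\|_\F\le\sqrt{\alpha'}+C^L\tau\le\sqrt\alpha$ for large $L$, which is Assumption~\ref{a3}.

\paragraph{Step 4: the response of the last block.}
For this step, replace $\tau\sum_kP_k$ in $V$ by $\sum_k\tau_kP_k$, with independent variables $\boldsymbol\tau=(\tau_1,\dots,\tau_L)$. We have $f_t(x(y))=\langle z-te,\nabla V\rangle-V$, and the map $z\mapsto x$ has Jacobian proportional to $\det\nabla^2V$. So under the target, the density of $z$ with respect to $N(te,I_d)$ is proportional to
\[
w(z)=\exp\Big(\sum_k\tau_k\{\langle z-te,\nabla P_k\rangle-P_k\}\Big)\det\Big(I-\sum_k\tau_k\nabla^2P_k\Big).
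\]
Let $\psi_k(\boldsymbol\tau,t)$ be the mean of $b_k(z_k)$ under this law.

Allow complex $|\tau_k|\le r$. The functions $b$ and $Q$ have compact support, and $|\det(I+S)-1|\le e^{\|S\|_{\rm tr}}-1$ for any matrix $S$. Therefore
\[
|w-1|\le\exp\{Cc_1(1+|\langle e,z\rangle-t|)\}-1.
\]
Fix $c_1$ so that the right side has mean at most $1/2$ under $N(te,I_d)$. Each $\psi_k(\cdot,t)$ is then holomorphic on the polydisc, and $|\psi_L|\le3\|b\|_\infty$ uniformly in real $t$.

If some $\tau_k=0$, then $w$ factors into a function of $(z_0,\dots,z_{k-1})$ and a function of $(z_k,\dots,z_L)$, and the second factor does not involve $t$. In that case $\psi_L$ does not depend on $t$. It follows that
\[
\psi_L(\boldsymbol\tau,t)-\psi_L(\boldsymbol\tau,0)=\tau_1\cdots\tau_L\;\Xi_t(\boldsymbol\tau)
\]
with $\Xi_t$ holomorphic. The maximum principle gives $|\Xi_t|\le6\|b\|_\infty r^{-L}$. By the Schwarz lemma, for large $L$,
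\begin{equation}\label{eq:schwarz}
|\Xi_t(\tau,\dots,\tau)-\Xi_t(0)|\le12\|b\|_\infty r^{-L-1}\tau=12\|b\|_\infty r\le1.
\end{equation}

To compute $\Xi_t(0)$, take $\tau_1,\dots,\tau_{k-1}$ real and $\tau_k=\dots=\tau_L=0$. In the variable $z$, the generator of \eqref{eq:mld} is
\[
\mathcal Lu=\operatorname{tr}\{(\nabla^2V)^{-1}\nabla^2u\}-\langle z-te,\nabla u\rangle,
\]
and direct differentiation gives $\partial_{\tau_k}\log w=-\mathcal LP_k-P_k$. At these parameter values, $z_k$ is standard normal and independent of the other blocks. Also $\nabla^2V$ acts as the identity on block $k$, so
\[
\mathcal LP_k=Q\,\mathcal Lb_{k-1}+b_{k-1}\,(\Delta Q-\langle z_k,\nabla Q\rangle).
\]
Stationarity gives $\E\mathcal Lb_{k-1}=0$. Independence and Gaussian integration by parts now yield
\[
\partial_{\tau_k}\psi_k=\Cov\big(b(z_k),-\mathcal LP_k-P_k\big)=\Gamma\psi_{k-1}.
\]
Apply this for $k=L,L-1,\dots,1$, and use $\psi_0(0,t)=e^{-1/2}\sin t$. We find $\Xi_t(0)=e^{-1/2}\Gamma^L\sin t$.

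Return to $\tau_k=\tau$. The function $\Phi(y)=\lambda_Lb(y_L/\lambda_L)$ is $1$-Lipschitz, and $\lambda_L\tau^L=\lambda_0$. By \eqref{eq:schwarz}, its mean under the dual target of $f_t$ is
\begin{equation}\label{eq:response}
\phi(t)=\phi(0)+\lambda_0\{e^{-1/2}\Gamma^L\sin t+\varrho(t)\},\qquad|\varrho(t)|\le1.
\end{equation}

\paragraph{Step 5: no sampler can follow the oscillation.}
Subtracting an oracle answer from $\nabla\varphi(x)$ leaves an observation $N(t\lambda_0e,\sigma^2I_d)$, whatever the query $x$. By sufficiency, the output is a randomized function of one observation $N(t,s^2)$, where
\[
s=\frac{\sigma}{\lambda_0\sqrt T}=\pi\sqrt k,\qquad k:=L^3.
\]
Let $u(t)$ be the mean of $\Phi$ at the dual output. It is the convolution of a function bounded by $\|\Phi\|_\infty$ with the $N(0,s^2)$ density. The $k$th Hermite polynomial has Gaussian $L^2$ norm $\sqrt{k!}$, so
\[
\|u^{(k)}\|_\infty\le\|\Phi\|_\infty\sqrt{k!}\,s^{-k}\le\|\Phi\|_\infty\pi^{-k}.
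\]
Let $t_j=(j+\frac12)\pi$ for $0\le j\le k$, and define the normalized difference
\[
\mathcal Du=2^{-k}\sum_{j=0}^k(-1)^j\binom kju(t_j).
\]
Its coefficients have absolute sum one, it annihilates constants, and $\mathcal D\sin=1$. Moreover,
\[
|\mathcal Du|\le2^{-k}\pi^k\|u^{(k)}\|_\infty\le2^{-L^3}\tau^{-L}\|b\|_\infty\lambda_0\le\lambda_0
\]
for large $L$, because $\log\tau^{-L}=O(L^2\log L)$. Together with \eqref{eq:response}, this gives
\[
\max_j|\phi(t_j)-u(t_j)|\ge|\mathcal D\phi|-|\mathcal Du|\ge\lambda_0(e^{-1/2}\Gamma^L-2).
\]
Since $\Phi$ is $1$-Lipschitz, one of the potentials $f_{t_0},\dots,f_{t_k}$ has
\[
W_1(\ph,\ps)\ge\frac{e^{-1/2}\Gamma^L-2}{\pi L^{3/2}\sqrt d}\;\delta.
\]
As $L\ge d/n-1$, the right side exceeds $e^{cd}\delta$ for $c=(\log\Gamma)/(2n)$ and large $d$. Finally, $\|g(0)\|\le\pi(k+1)\lambda_0$ and $\|A(0)\|_\F\le2\sqrt d\,\lambda_L$, which gives the bound on $S_0$. \qed

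\end{document}
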